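# Edgeworth Expansions of the Robbins–Monro Process with Several Zeros: Hermite Functions of Fractional Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider the one-dimensional recursion $X_{n+1}=X_n-\frac an(f(X_n)-V_n)$ with i.i.d. errors and a starting value having all moments. The regression function $f$ is smooth, has bounded derivatives, grows linearly, and may have any finite number of simple zeros. Conditionally on convergence to a stable zero $\vartheta$ with $af'(\vartheta)>1/2$, we expand the distribution function of $\sqrt n(X_n-\vartheta)$ to every order. Under Cramér's condition the expansion holds pointwise. Without that condition it holds against smooth test functions, and pointwise up to $o(n^{-N})$ for every $N<1/2$. Besides Hermite polynomials it contains Hermite functions of fractional order, which come from the neighbouring unstable zeros. If the flattest neighbour $\zeta$ is attainable and $r=|f'(\zeta)|/f'(\vartheta)<1$, there is a nonzero term of order $n^{-\beta}$ with $\beta=r(af'(\vartheta)-1/2)$. For $\beta<1/2$ this term gives the exact Berry–Esseen rate, and symmetric confidence intervals undercover by the same order.

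Key words: stochastic approximation, Edgeworth expansion, unstable equilibrium, Hermite function.

2020 Mathematics Subject Classification: 62L20, 60F05, 62E20.

## 1. INTRODUCTION

This paper develops the higher order distribution theory of the Robbins–Monro (R–M) process for regression functions with more than one zero. This is the situation of stochastic gradient descent on an objective with several local minima.

The procedure of Robbins and Monro [15] is
$$X_{n+1}=X_n-\frac an\,(f(X_n)-V_n),$$
with gain $a>0$ and observation errors $V_n$. Suppose first that $\vartheta$ is the only zero of $f$, and put $\lambda=af'(\vartheta)$. Sacks [16] proved asymptotic normality for $\lambda>1/2$, and Renz [14] obtained the Berry–Esseen rate $n^{-1/2}$ for $\lambda>1$. Dippon [4, 5] showed that for $\lambda>3/2$ the distribution function of the standardized process is
$$\Phi(x)+n^{-1/2}p_1(x)\phi(x)+n^{-1}p_2(x)\phi(x)+o(n^{-1}),\tag{1}$$
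where $p_1,p_2$ are polynomials. For $\lambda>1$ he obtained the first correction alone. It follows from (1) that symmetric confidence intervals have coverage error $O(1/n)$. Recent quantitative results include local limit theorems [9] and Wasserstein bounds [8].

The coefficients in (1) involve $f$ only through its derivatives at $\vartheta$, but the proof uses a global quasi-linearity condition that forbids other zeros. When there are several zeros, the process avoids the unstable ones [2, 12, 13], and the central limit theorem holds conditionally on convergence to a stable one [11]. To first order, therefore, the other zeros are invisible. One might expect the same of (1).

We show that this is false, and we find the expansion that replaces (1), to every order. The mechanism is as follows. Let $\zeta$ be an unstable zero next to $\vartheta$, and put $\nu=a|f'(\zeta)|$. The process is still near $\zeta$ at time $k$ with probability of order $k^{-\nu}$. A path that leaves $\zeta$ at time $k$ is at distance about $(k/n)^\lambda$ from $\vartheta$ at time $n$. This distance is visible on the scale $n^{-1/2}$ once $k\ge n^{1-1/(2\lambda)}$. Late paths thus contribute a term of order
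$$n^{-\beta},\qquad \beta=\nu\Big(1-\frac1{2\lambda}\Big).$$
Its shape is the derivative of $\Phi$ of fractional order $\nu/\lambda$.

Under the smoothness and moment conditions of Section 2, Theorem 3 expands the law of $X_n$ between the stable zeros. Theorem 4 gives the complete expansion at a stable zero with $\lambda>1/2$. Beyond an explicit order, the pointwise remainder bounds require Cramér's condition. Corollaries 6 and 7 give the consequences for the Berry–Esseen rate, quantiles and confidence intervals when an attainable neighbour has $\nu<\lambda$.

We know of no earlier Edgeworth expansion for an R–M process with several zeros, but parts of the picture have precedents. Polynomial tails for the exit from an unstable point are known for small-noise diffusions [1]. Expansions whose exponents are integer combinations of the slopes at the zeros are known for deterministic gradient flows [3], and Lemma 11 is a perturbed one-dimensional version of them. The use of smooth test functions in place of Cramér's condition follows [6]. Gaussian mixture approximations for constant steps are studied in [10].

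**Some Notation.** $\Phi$ and $\phi$ are the standard normal distribution function and density, $\partial=d/dx$, and $\mathbb N_0=\{0,1,\dots\}$. A sequence is *negligible* if it is $O(n^{-N})$ for every $N$. Constants $c,C>0$ may change from line to line.

## 2. ASYMPTOTIC EXPANSIONS IN THE PRESENCE OF SEVERAL ZEROS

**Condition 1** (The process). *The errors $V,V_1,V_2,\dots$ are i.i.d. with $EV=0$ and $EV^2=\sigma^2>0$. The starting value $X_1$ is independent of them. Both $V$ and $X_1$ have moments of all orders, and $X_{n+1}=X_n-\frac an(f(X_n)-V_n)$ with $a>0$.*

**Condition 2** (The regression function). *The function $f$ is infinitely differentiable, each of $f',f'',\dots$ is bounded, $\liminf_{|x|\to\infty}f(x)/x>0$, and $f'\ne0$ at every zero of $f$.*

Cramér's condition
$$\limsup_{|t|\to\infty}|Ee^{itV}|<1\tag{C}$$
is assumed only where stated.

The zeros of $f$ alternate, $\vartheta_0<\zeta_1<\vartheta_1<\dots<\zeta_q<\vartheta_q$. The $\vartheta_i$ are *stable* ($f'>0$) and the $\zeta_i$ are *unstable* ($f'<0$). Between its neighbouring zeros, each zero $z$ has the smooth linearizing coordinate
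$$\kappa_z(x)=(x-z)\exp\int_z^x\Big(\frac{f'(z)}{f(y)}-\frac1{y-z}\Big)dy,$$
which satisfies $f\kappa_z'=f'(z)\kappa_z$ and $\kappa_z'(z)=1$.

For an unstable zero $\zeta$ put
$$\nu_\zeta=a|f'(\zeta)|,\qquad \Lambda_\zeta=\{m\nu_\zeta+l:\ m\ge1,\ l\ge0\text{ integers}\}.$$
We call $\zeta$ *attainable* if, for every neighbourhood $U$ of $\zeta$, $P(X_n\in U)>0$ for infinitely many $n$.

**Theorem 3.** *Under Conditions 1 and 2, $X_n$ converges almost surely to a stable zero $X_\infty$. Let $\zeta$ be an unstable zero and $I$ a compact subinterval of the open interval between its neighbours. There are polynomials $Q_\alpha(x,\cdot)$, with coefficients smooth in $x$, such that*
$$P(X_n\le x)=P(X_\infty<\zeta)+\sum_{\alpha\in\Lambda_\zeta,\ \alpha\le N}n^{-\alpha}Q_\alpha(x,\log n)+o(n^{-N})$$
*uniformly in $x\in I$. This holds for every $N<\nu_\zeta+1$, and under (C) for every $N$. The first term of the sum is $c_\zeta\kappa_\zeta(x)n^{-\nu_\zeta}$ with $c_\zeta\ge0$, and $c_\zeta>0$ if and only if $\zeta$ is attainable.*

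Now fix a stable zero $\vartheta$ with $P(X_\infty=\vartheta)>0$ and $\lambda:=af'(\vartheta)>1/2$. Put
$$\delta=\lambda-\tfrac12,\qquad \tau=\frac{a\sigma}{\sqrt{2\lambda-1}},\qquad G_n(x)=P\Big(\frac{\sqrt n(X_n-\vartheta)}{\tau}\le x\ \Big|\ X_\infty=\vartheta\Big).$$
Let $\Lambda$ be the union of the sets $\Lambda_\zeta$ over the unstable neighbours of $\vartheta$, of which there are at most two. Let $\mathcal R=\{\alpha/\lambda:\alpha\in\Lambda\}$.

The Hermite functions are defined by
$$H_r(x)=\frac1{\Gamma(1-r)}\int_0^\infty t^{-r}\phi(x-t)\,dt\qquad(r<1),$$
and for other $r$ by analytic continuation. They satisfy $H_r'=H_{r+1}$ and $H_0=\Phi$. For positive integers $r$, $H_r$ is $\phi$ times a Hermite polynomial, up to sign. For non-integer $r$ it has the power tail $H_r(x)\sim x^{-r}/\Gamma(1-r)$ as $x\to+\infty$.

**Theorem 4.** *Assume Conditions 1 and 2, and let $\vartheta$ be as above. For every $N>0$,*
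$$\begin{aligned}G_n(x)=\Phi(x)&+\sum_{\substack{m,j\in\mathbb N_0\\0<m\delta+j/2\le N}}n^{-m\delta-j/2}\,p_{m,j}(x,\log n)\,\phi(x)\\&+\sum_{\substack{r\in\mathcal R,\ j\in\mathbb N_0\\ r\delta+j/2\le N}}n^{-r\delta-j/2}\,h_{r,j}(x,\log n)+R_n(x),\end{aligned}\tag{2}$$
*where $p_{m,j}$ and $h_{r,j}$ do not depend on $N$ and the following statements hold.*

**(a)** *$p_{m,j}$ is a polynomial in both arguments. As a polynomial in $x$ it has degree at most $m+3j-1$ and the parity of $m+j-1$.*

**(b)** *$h_{r,j}$ is a polynomial in $\log n$. Its coefficients are finite linear combinations of the functions $\partial_r^pH_{r+i}(\pm x)$ with integers $p\ge0$ and $-j\le i\le3j$.*

**(c)** *If (C) holds or $N<1/2$, there is $\varepsilon>0$ such that $R_n(x)=o(n^{-N})$ uniformly in $|x|\le n^\varepsilon$. In all cases $\int g\,dR_n=o(n^{-N})$ for every smooth $g$ with compact support.*

**(d)** *Suppose that $\mathcal R$ is nonempty and $r=\min\mathcal R$ is not an integer. Then*
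$$h_{r,0}(x)=\Gamma(1-r)\big(b_-H_r(-x)-b_+H_r(x)\big)\tag{3}$$
*with constants $b_\pm\ge0$. Here $b_+>0$ if and only if $\vartheta$ has a right neighbour $\zeta$ that is attainable and satisfies $\nu_\zeta=r\lambda$. The same holds for $b_-$ and the left neighbour.*

**Remark 5.** **(a)** *The three kinds of terms.* The terms with $m=0$ are of the classical type. The terms with $m\ge1$ allow for the memory of the early iterations, which is the obstruction to small gains noted in [5, Remark 5(b)]. The second sum is due to the unstable zeros.

**(b)** *Attainability.* Every unstable zero is attainable if $P(V>\max f)>0$ and $P(V<\min f)>0$, where the extrema are taken over $[\vartheta_0,\vartheta_q]$. This includes normal errors.

**(c)** *Comparison with* [5]. For a single zero, (2) is an expansion of every order for every $\lambda>1/2$. However, [5] needs only finite smoothness and finitely many moments, and does not impose (C). We normalize by $\tau/\sqrt n$ because $\operatorname{var}(X_n)$ need not tend to zero here.

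In the two corollaries we assume, in addition to the hypotheses of Theorem 4, that $r=\min\mathcal R<1$ and that a neighbour $\zeta$ with $\nu_\zeta=r\lambda$ is attainable. We put $\beta=r\delta$ and write $h$ for the function (3), which is then nonzero.

**Corollary 6.** **(a)** *If $\beta<1/2$, then $n^\beta(G_n-\Phi)\to h$ uniformly on $\mathbb R$. In particular,*
$$\sup_x|G_n(x)-\Phi(x)|\sim n^{-\beta}\sup_x|h(x)|.$$
*For $\alpha\in(0,1)$ and $z_\alpha=\Phi^{-1}(\alpha)$, the $\alpha$-quantile of $G_n$ is $z_\alpha-n^{-\beta}h(z_\alpha)/\phi(z_\alpha)+o(n^{-\beta})$.*

**(b)** *Under (C), $G_n$ has no expansion of the form (1) if $\beta\le1$. If $\beta\le1/2$, it has no expansion $\Phi+n^{-1/2}p_1\phi+o(n^{-1/2})$ with a polynomial $p_1$.*

For $\alpha\in(0,1)$ let $2\Phi(x_\alpha)-1=\alpha$, and let $I_n(\alpha)$ be the interval with endpoints $X_n\pm\tau x_\alpha/\sqrt n$.

**Corollary 7.** *If $\beta<1/2$, or if (C) holds and $\beta<1$, then*
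$$P(\vartheta\in I_n(\alpha)\mid X_\infty=\vartheta)=\alpha-\frac{b_++b_-}{n^{\beta}}\int_0^\infty\frac{\phi(x_\alpha-t)-\phi(x_\alpha+t)}{t^{r}}\,dt+o(n^{-\beta}).$$
*The integral is positive, so the interval undercovers.*

For example, let $f(x)=x^3-x$ on $[-2,2]$, continued without further zeros so that Condition 2 holds. Let $V$ be normal, $\vartheta=1$ and $a>1/4$. Then $r=1/2$ and $\beta=a-1/4$. At the variance-minimizing gain $a=1/2$ the normal approximation has exact order $n^{-1/4}$. At $a=1$ we have $\lambda=2>3/2$, yet the coverage error has exact order $n^{-3/4}$.

## 3. PROOFS

We first replace the distribution function of $X_n$ by a smooth approximation. We expand this approximation near the unstable zeros, and then, in the sense of distributions, near $\vartheta$. Removing a Gaussian factor from the second expansion leaves singularities mild enough for it to be evaluated on the scale $n^{-1/2}$.

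Put $F=af$, $\xi_n=aV_n$ and $T_n(x)=x-F(x)/n$, so that $X_{n+1}=T_n(X_n)+\xi_n/n$. All time indices are taken larger than $2\sup|F'|$. The map $\Psi_{k,n}$ that takes $X_k$ to $X_n$ is then a random increasing diffeomorphism, independent of $X_k$. The distribution functions $Q_n(x)=P(X_n\le x)$ satisfy $Q_n=E\,Q_k\circ\Psi_{k,n}^{-1}$. Let $S_t$ be the flow of $\dot x=-F(x)$.

**Lemma 8.** **(a)** *For $k\le n\le2k$, the derivatives of $\Psi_{k,n}^{\pm1}$ of any fixed order $m\ge1$ are bounded by a nonrandom constant.*

**(b)** *Outside an event of negligible probability, $\Psi_{k,n}^{\pm1}-S_{\pm\log(n/k)}=O(k^{-1/3})$ in $C^m$ on every compact interval, for every $m$, uniformly in $k\le n\le2k$.*

**(c)** *$E|X_n|$ is bounded, and $P(\operatorname{dist}(X_n,[\vartheta_0,\vartheta_q])>\eta)$ is negligible for every $\eta>0$.*

*Proof.* For (a), differentiate the recursion and use the discrete Gronwall inequality.

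By the inequalities of Doob and Rosenthal, $\max_{k\le n\le2k}|\sum_{l=k}^n\xi_l/l|\le k^{-1/3}$ outside an event of negligible probability. Gronwall's inequality, applied to the recursion and its derivatives, then gives (b).

For (c), let $D_n=(X_n-\vartheta_q)_+$. We have $F(x)\ge c(x-\vartheta_q)$ for $x\ge\vartheta_q$, and $T_n$ is increasing. Hence $D_{n+1}\le|(1-c/n)D_n+\xi_n/n|$. For even $m$ and large $n$, the binomial formula and Young's inequality give
$$ED_{n+1}^m\le\Big(1-\frac{cm}{4n}\Big)ED_n^m+C_mn^{-1-m/2}.$$
Thus $ED_n^m=O(n^{-c'm})$ with $c'>0$ independent of $m$. The left side is treated in the same way. □

**Smoothing.** Call $b>0$ *admissible* if $b<1$ or (C) holds. Fix an even Schwartz function $J$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $J_\Omega(x)=\Omega J(\Omega x)$. All moments of $J$ of positive order vanish, so
$$\|g-g*J_\Omega\|_p\le C_s\Omega^{-s}\|\partial^sg\|_p\qquad(p=1,\infty;\ s\ge1).\tag{4}$$

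**Lemma 9.** *For $\varepsilon>0$ and admissible $b$, $Ee^{i\omega X_n}$ is negligible uniformly in $n^{1/2+\varepsilon}\le|\omega|\le n^b$.*

*Proof.* We may assume $\varepsilon<1/2$ and $b\ge1/2+\varepsilon$. Take admissible $b_2>b_1>b$, and put $\Omega=n^{b_1}$ and $k=\lceil n/2\rceil$. Let $g_k$ be the law of $X_k$ convolved with $J_\Omega$. Evolve this signed density by the recursion: $g_{l+1}$ is the image density $T_{l*}g_l$ convolved with the law of $\xi_l/l$. Then $\|g_l\|_1\le C$ and $\int|xg_n|\le C$.

By Lemma 8(a), the $s$th derivative of $x\mapsto Ee^{i\omega\Psi_{k,n}(x)}$ is $O(|\omega|^s)$. By (4), $Ee^{i\omega X_n}-\hat g_n(\omega)$ is therefore negligible in the stated range.

Use the Sobolev norms $\|g\|_{(s)}^2=\int(1+\omega^2)^s|\hat g|^2$ with integer $s$. The chain rule gives $\|T_{l*}g\|_{(s)}\le(1+C_s/l)\|g\|_{(s)}$, and convolution does not increase the norm. Hence $\|g_l\|_{(s)}\le C_s\Omega^{s+1}$ for all $s$. It follows that the frequencies $|\omega|\ge n^{b_2}$ contribute negligibly to each $\|T_{l*}g_l\|_{(s)}^2$.

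Put $\omega_0=n^{(1+\varepsilon)/2}$. The frequencies $|\omega|\le\omega_0$ contribute $O(\omega_0^{2s+1})$. For $\omega_0\le|\omega|\le n^{b_2}$, admissibility gives $|Ee^{i\omega\xi_l/l}|^2\le1-\eta$ with $\eta=cn^{\varepsilon-1}$. Therefore
$$\|g_{l+1}\|_{(s)}^2\le(1-\eta)(1+C_s/n)\|g_l\|_{(s)}^2+C_s\eta\,\omega_0^{2s+1}.$$
Iterating from $k$ to $n$ gives $\|g_n\|^2_{(s)}=O(\omega_0^{2s+1})$.

Since $\hat g_n$ is bounded and uniformly Lipschitz,
$$|\hat g_n(\omega)|^3\le C\int_{|u-\omega|\le1}|\hat g_n(u)|^2du\le C_s|\omega|^{-2s}\omega_0^{2s+1}.$$
As $s$ is arbitrary, the lemma follows. □

Put $\bar Q_n=Q_n*J_{n^{2/3}}$. We write $g_n\equiv\tilde g_n$ if $g_n-\tilde g_n$ and each of its derivatives are negligible uniformly on $\mathbb R$.

**Lemma 10.** **(a)** *$\|\partial^m\bar Q_n\|_\infty=O(n^{m(1/2+\varepsilon)})$ for all $m\ge0$ and $\varepsilon>0$.*

**(b)** *$\bar Q_n\equiv E\,\bar Q_k\circ\Psi_{k,n}^{-1}$ uniformly in $k\le n\le2k$.*

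**(c)** *For admissible $b$, up to a negligible term,*
$$|Q_n(x)-\bar Q_n(x)|\le2n^{-b}\sup_{|y-x|\le2n^{-b}}|\bar Q_n'(y)|.$$
*Moreover, $\int g(\sqrt n(x-x_0))\,d(Q_n-\bar Q_n)(x)$ is negligible for every Schwartz function $g$.*

*Proof.* Lemma 9 shows that $\bar Q_n\equiv Q_n*J_\Omega$ for $n^{1/2+\varepsilon}\le\Omega\le n^{9/10}$. This gives (a).

For (b), take $\Omega=k^{3/4}$ and $\Omega'=k^{5/6}$, and write $\Psi=\Psi_{k,n}$. Then
$$\bar Q_n\equiv(EQ_k\circ\Psi^{-1})*J_\Omega\equiv\big(E(Q_k*J_{\Omega'})\circ\Psi^{-1}\big)*J_\Omega\equiv(E\bar Q_k\circ\Psi^{-1})*J_\Omega\equiv E\bar Q_k\circ\Psi^{-1}.$$
The second step is (4) with $p=1$, applied to $x\mapsto J_\Omega(y-\Psi(x))\Psi'(x)$ and its derivatives in $y$. The last step is (4) with $p=\infty$, combined with (a). Both use Lemma 8(a).

For (c), let $w$ be a smooth probability density on $[-1,1]$, rescaled to $[-n^{-b},n^{-b}]$. Lemma 9, with a slightly larger admissible exponent, and the decay of $\hat w$ give $Q_n*w\equiv\bar Q_n*w$. Now use
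$$(Q_n*w)(x-n^{-b})\le Q_n(x)\le(Q_n*w)(x+n^{-b}).$$
The last assertion follows from (4). □

Taylor's formula in $1/n$ expands $Eg(T_n^{-1}(x-\xi_n/n))$ as $\sum_jn^{-j}L_jg(x)$. Here $L_j$ is a differential operator of order at most $j$, with $L_j1=0$ for $j\ge1$, and
$$L_0=1,\qquad L_1=F\partial,\qquad L_2=\tfrac12(F^2+a^2\sigma^2)\partial^2+FF'\partial.$$
The remainder after $K$ terms is $O(n^{-K}\|g\|_{C^{K+m}})$ in $C^m$ on compact sets. By Lemma 10, in the same norm,
$$\bar Q_{n+1}=\sum_{j<K}n^{-j}L_j\bar Q_n+O(n^{-(K-2m)/3}).\tag{5}$$

**Expansions near a zero.** Let $I$ be a compact interval with a zero $z$ in its interior and containing no other zero. We use one of two spaces $\mathcal E$.

- If $z$ is unstable, $\mathcal E=C^\infty(I)$ and $\beta_m=m\nu_z$ for $m\ge0$. A bound in $\mathcal E$ means a bound in every $C^s$ norm.
- If $z$ is stable, $\mathcal E$ is the space of distributions supported in $I$, and $\beta_m=(m+1)F'(z)$ for $m\ge0$. A bound in $\mathcal E$ means a bound in the norm dual to $C^s$ for some $s$.

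A *term of exponent* $\alpha$ is $n^{-\alpha}$ times a polynomial in $\log n$ with coefficients in $\mathcal E$. A sequence *has an expansion* if, for every $N$, it is a finite sum of terms plus $O(n^{-N})$. The terms are then unique.

**Lemma 11.** *Let $v_n=O(1)$ in $\mathcal E$, and let $\mathcal G\subset[0,\infty)$ be locally finite. Suppose that, for every $K$, the difference $v_{n+1}-\sum_{j<K}n^{-j}L_jv_n$ is $n^{-1}$ times a finite sum of terms with exponents in $\mathcal G$, plus $O(n^{-K})$. Then $v_n$ has an expansion with exponents in $(\mathcal G\cup\{\beta_m:m\ge0\})+\mathbb N_0$.*

*If $z$ is unstable and $\mathcal G$ is empty, the expansion consists of a constant, a multiple of $n^{-\nu_z}\kappa_z$, and terms with exponents in $\Lambda_z\setminus\{\nu_z\}$.*

*Proof.* In the coordinate $y=\kappa_z(x)$ we have $F\partial=F'(z)y\partial_y$. This operator generates the dilations $U_\rho g(y)=g(\rho^{F'(z)}y)$, $\rho\ge1$, which act on $\mathcal E$.

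Apply Taylor's formula at $y=0$, to $g$ in the unstable case and to the test function in the stable case. For each $d$ this gives
$$U_\rho g=\sum_{m<d}\rho^{-\beta_m}\Pi_mg+O(\rho^{-\beta_d}),\tag{6}$$
uniformly for $g$ bounded in $\mathcal E$. Here $\Pi_m$ is a projection commuting with $U_\rho$, onto the multiples of $y^m$ or of the $m$th derivative of the Dirac mass, respectively.

We first note that any term $n^{-\alpha-1}g(\log n)$ can be removed from the recursion. The equation
$$t\partial_tw=F\partial w+t^{-\alpha}g(\log t)$$
has a solution $w(t)$ that is a term of exponent $\alpha$. To see this, choose $\beta_d>\alpha$. On the ranges of $\Pi_0,\dots,\Pi_{d-1}$ the equation is scalar. On their common kernel, $\alpha+F\partial$ has the inverse $-\int_1^\infty\rho^{\alpha-1}U_\rho\,d\rho$, and one solves downwards in the powers of $\log t$. For this $w$,
$$w(n+1)-U_{1+1/n}w(n)=\int_n^{n+1}U_{(n+1)/t}\,t^{-\alpha-1}g(\log t)\,dt.$$
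The right side equals $n^{-\alpha-1}g(\log n)$ plus an expansion with exponents $\alpha+2,\alpha+3,\dots$.

Now suppose that $v_n$ is a finite sum of terms plus $O(n^{-N})$. This is true for $N=0$. The operators $\sum n^{-j}L_j$ and $U_{1+1/n}$ agree up to first order in $1/n$. Hence $v_{n+1}-U_{1+1/n}v_n$ is $n^{-1}$ times a finite sum of terms, plus $O(n^{-N-2})$. Subtracting finitely many solutions $w$ from $v_n$ leaves a sequence $u_n$ with
$$u_{n+1}=U_{1+1/n}u_n+\epsilon_n,\qquad \epsilon_n=O(n^{-N-2}).$$
Thus $u_n=U_{n/n_0}u_{n_0}+\sum_{k=n_0}^{n-1}U_{n/(k+1)}\epsilon_k$.

Apply (6) with the least $d$ such that $\beta_d\ge N+1$. For $m<d$ the series $\sum_k(k+1)^{\beta_m}\Pi_m\epsilon_k$ converges. Therefore
$$u_n=\sum_{m<d}n^{-\beta_m}g_m+O(n^{-N-1}\log n)$$
with $g_m$ in the range of $\Pi_m$. This improves $N$ to $N+1/2$, and induction gives the expansion.

For the last assertion, note that constants are fixed by $U_\rho$ and annihilated by $L_j$ for $j\ge1$. Hence all the solutions $w$ that occur have exponents in $\Lambda_z+1$. □

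**Proof of Theorem 3.** Write $\nu=\nu_\zeta$, and enlarge $I$ so that $\zeta$ is an interior point. Let $M_m(n)$ be the maximum on $I$ of the absolute value of the $m$th derivative of $\bar Q_n$ with respect to $y=\kappa_\zeta(x)$.

Take $k=\lceil n/2\rceil$. Outside an event of negligible probability, $\Psi_{k,n}^{-1}$ is $C^m$-close to $y\mapsto(k/n)^\nu y$ and maps $I$ into itself. Lemma 10(a,b) and the chain rule give, for $m\ge1$ and large $n$,
$$M_m(n)\le\rho M_m(k)+C_m\sum_{i<m}M_i(k)+C_m$$
with some $\rho<1$. Since $M_0$ is bounded, every $M_m$ is bounded, by induction on $m$.

By (5), Lemma 11 applies with $\mathcal G$ empty and gives an expansion of $\bar Q_n$ in $C^\infty(I)$. In particular $\bar Q_n'=c_\zeta n^{-\nu}\kappa_\zeta'+o(n^{-\nu})$ on $I$. Lemma 10(c), applied with a slightly larger interval, transfers the expansion to $Q_n$ with error $O(n^{-\nu-b})$ for every admissible $b$.

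Together with Lemma 8(c), this shows that the distance from $X_n$ to the set of stable zeros tends to 0 in probability. Apply Lemma 8(b) to the blocks $[2^in,2^{i+1}n]$, $i\ge0$, and use the monotonicity of $\Psi$. For a stable zero $\vartheta$ and small $\eta$, outside an event of negligible probability,
$$X_n\le\vartheta+\eta\ \Rightarrow\ \sup_{m\ge n}X_m\le\vartheta+2\eta,\qquad X_n\ge\vartheta-\eta\ \Rightarrow\ \inf_{m\ge n}X_m\ge\vartheta-2\eta.\tag{7}$$
Almost sure convergence to a stable zero follows. The constant in the expansion is therefore $P(X_\infty<\zeta)$.

It remains to decide when $c_\zeta>0$. Put
$$Y_k=\sqrt k(X_k-\zeta),\qquad g(y)=\exp\Big(-\frac{(\nu+1/2)y^2}{a^2\sigma^2}\Big),\qquad N_k=k^{\nu+1/2}g(Y_k).$$
By Lemma 10(c), $EN_n\to c_\zeta\int g$. So $c_\zeta\ge0$, and $c_\zeta=0$ if $\zeta$ is not attainable.

The function $g$ satisfies $(\nu+\frac12)(yg'+g)+\frac12a^2\sigma^2g''=0$. If $|Y_k|$ and $|\xi_k|$ are at most $k^{1/24}$, then
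$$Y_{k+1}-Y_k=(\nu+\tfrac12)Y_k/k+\xi_k/\sqrt k+O(k^{-3/2+1/12}).$$
Expand $g(Y_{k+1})/g(Y_k)$ to second order and take the conditional expectation. The terms of order $1/k$ cancel by the equation for $g$, and for large $k$ we obtain
$$E(N_{k+1}\mid X_k)\ge(1-Ck^{-5/4})N_k-k^{-2}.$$
Truncating $\xi_k$ causes only a negligible error here. For $|Y_k|>k^{1/24}$ the inequality is trivial, because $N_k$ is then negligible. Iterating, we find $\liminf_nE(N_n\mid X_k)\ge1$ on $\{|Y_k|\le1\}$ for all large $k$.

Let $\zeta$ be attainable. There are $0<v_0<v_1$ such that $V$ falls into each of $[v_0,v_1]$ and $[-v_1,-v_0]$ with positive probability. In a neighbourhood of $\zeta$ where $|f|\le v_0/2$, such values can move the process towards $\zeta$ by steps of exact order $1/k$. As $\sum1/k=\infty$, we get $P(|Y_k|\le1)>0$ for arbitrarily large $k$. Hence $c_\zeta>0$. The same steering argument, with Lemma 8(c), proves Remark 5(b). □

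**The singularities at a stable zero.** From now on take $\vartheta=0$. Let $\chi$ be a smooth function equal to 1 near 0, with compact support between the neighbouring zeros.

On the support of $\chi'$, $\bar Q_n$ has a smooth expansion by the preceding proof. On a side with no neighbour, $\bar Q_n$ is 0 or 1 up to a negligible error, by Lemma 8(c). The commutators $[\chi,L_j]$ are supported in the support of $\chi'$. Hence (5) allows us to apply Lemma 11 to $v_n=\chi\bar Q_n$.

In the sense of distributions near 0, we obtain $\bar Q_n\sim\mathbf Q(n)$, where
$$\mathbf Q(t)=\sum_\alpha t^{-\alpha}Q_\alpha(\log t),\qquad\alpha\in(\lambda\mathbb N_0+\mathbb N_0)\cup\Lambda.$$
Away from 0 this is the expansion already found. In particular, $Q_\alpha$ is supported at 0 unless $\alpha\in\Lambda\cup\{0\}$. By (5) and uniqueness, the formal identity $e^{\partial_t}\mathbf Q=\sum_jt^{-j}L_j\mathbf Q$ holds.

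Put $\Delta=\partial^2/2$. Define the formal series
$$\mathbf A=\exp(\tau^2\Delta/t),\qquad\mathbf Z=\mathbf A^{-1}\mathbf Q=\sum_\alpha t^{-\alpha}Z_\alpha(\log t).$$
Write $\mathfrak d=t\partial_t$ and $\operatorname{ad}=[\Delta,\cdot\,]$. For a smooth function $b$, the operator $\operatorname{ad}^kb$ has order at most $k$, and
$$\mathbf A^{-1}\mathfrak d\,\mathbf A=\mathfrak d-\frac{\tau^2\Delta}t,\qquad\mathbf A^{-1}b\,\mathbf A=\sum_{k\ge0}\frac{(-\tau^2/t)^k}{k!}\operatorname{ad}^kb.\tag{8}$$
Also $t^m\partial_t^m=\mathfrak d(\mathfrak d-1)\cdots(\mathfrak d-m+1)$. Consequently $\mathbf B\mathbf Z=0$, where
$$\mathbf B:=t\,\mathbf A^{-1}\Big(e^{\partial_t}-\sum_jt^{-j}L_j\Big)\mathbf A=\mathfrak d-F\partial-\sum_{j\ge1}t^{-j}B_j.\tag{9}$$
Each $B_j$ is a differential operator in $x$ of order at most $j+1$, whose coefficients are smooth in $x$ and polynomial in $\mathfrak d$. It annihilates constants. The coefficient of $\partial^2$ in $B_1$ is
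$$\tfrac12\tau^2-\tau^2F'+\tfrac12(F^2+a^2\sigma^2).\tag{10}$$
By the choice of $\tau$, this vanishes at $x=0$.

We use the homogeneous distributions $e_r^\pm(x)=(\pm x)_+^{-r}/\Gamma(1-r)$; see [7, Section 3.2]. They are entire in $r$ and satisfy
$$\partial e_r^\pm=\pm e_{r+1}^\pm,\qquad xe_r^\pm=\pm(1-r)e_{r-1}^\pm.$$
For an integer $i\ge1$, $e_i^+$ is the $(i-1)$th derivative of the Dirac mass. Let $\mathcal P^i$ be the span of $e_1^+,\dots,e_i^+$.

Let $\mathcal C^r$ be the space of distributions $g$ near 0 with an asymptotic series $\sum_{m\ge0}g_m$, where $g_m$ is a finite linear combination of the $\partial_r^pe_{r-m}^\pm$. This means that, for every $N$, all sufficiently long partial sums differ from $g$ by a $C^N$ function vanishing to order $N$ at 0.

These spaces are preserved by multiplication by smooth functions and by the change of coordinate $y=\kappa_\vartheta(x)$. Differentiation raises the index by 1. Multiplication by a smooth function vanishing at 0 lowers it by 1. In view of (10),
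$$B_j\text{ raises the index of }\mathcal P^i\text{ and of }\mathcal C^r\text{ by at most }\lfloor3j/2\rfloor.\tag{11}$$

**Lemma 12.** *We have $Z_0=P(X_\infty<\vartheta)+P(X_\infty=\vartheta)e_0^+$. For $\alpha>0$, the coefficients of $Z_\alpha$ belong to*
$$\sum_{\substack{m,k\in\mathbb N_0\\m\lambda+k=\alpha}}\mathcal P^{\,m+\lfloor3k/2\rfloor}\ +\sum_{\substack{r\in\mathcal R,\ k\in\mathbb N_0\\r\lambda+k=\alpha}}\mathcal C^{\,r+\lfloor3k/2\rfloor}.\tag{12}$$

*Proof.* Work in the coordinate $y$, in which $F\partial=\lambda y\partial_y$.

Consider first a term of exponent $\alpha$ annihilated by $\mathfrak d-F\partial$. Its coefficients are annihilated by a power of $\alpha+\lambda y\partial_y$. Away from 0, each of them agrees with a combination of the $\partial_r^pe_r^\pm$ at $r=\alpha/\lambda$. The difference is supported at 0 and is also annihilated by such a power. Hence it vanishes unless $r$ is a positive integer, in which case it is a multiple of $e_r^+$.

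Thus the coefficients of such a term lie in $\mathcal C^{\alpha/\lambda}$. If they are supported at 0, they vanish unless $\alpha=m\lambda$ with an integer $m\ge1$, and then they lie in $\mathcal P^m$. For $\alpha=0$ this, together with Theorem 3, identifies $Z_0$.

Next let $\alpha>0$, and let $g$ be a term of exponent $\alpha$ with coefficients in $\mathcal P^i$ or in $\mathcal C^r$. We claim that $(\mathfrak d-F\partial)w=g$ has a solution of the same kind. On a finite-dimensional space invariant under $y\partial_y$, this is a linear differential equation in $\log t$ with constant coefficients and polynomial right side, so it has a polynomial solution. This covers $\mathcal P^i$ and any finite initial part of the series in $\mathcal C^r$.

What is left belongs to some $\mathcal C^{r'}$ with $r'<0$ and $r-r'\in\mathbb N_0$. On that space $\alpha+\lambda y\partial_y$ has the right inverse $u\mapsto\int_0^1\rho^{\alpha-1}u(\rho^\lambda y)\,d\rho$. Solving downwards in the powers of $\log t$ proves the claim.

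Now use induction on $\alpha$. By (9),
$$(\mathfrak d-F\partial)(t^{-\alpha}Z_\alpha)=\sum_{j\ge1}t^{-j}B_j\big(t^{-(\alpha-j)}Z_{\alpha-j}\big).$$
By (11), and since $B_jZ_0\in\mathcal P^{\lfloor3j/2\rfloor}$, the right side has coefficients in (12). So does a particular solution, by the claim. It remains to place the homogeneous solution that forms the difference.

If $\alpha\in\Lambda$, it lies in the summand of (12) with $r=\alpha/\lambda$ and $k=0$. If $\alpha\notin\Lambda$, then no $\alpha-k$ belongs to $\Lambda$. The second sum in (12) is then empty, and $Z_\alpha$ is supported at 0. The homogeneous solution is therefore supported at 0 as well, and it lies in the first sum. □

Put $\gamma=\max(1/\lambda,3/2)$. Since $\lambda>1/2$, we have $\gamma<2$. Every index in (12) is at most $\gamma\alpha$.

Let $A_t=e^{\tau^2\Delta/t}$ denote actual convolution with $N(0,\tau^2/t)$. A compactly supported element $g$ of $\mathcal C^r$ with $r\le\gamma\alpha$ satisfies $|\hat g(\omega)|\le C(1+|\omega|)^{\gamma\alpha}$. Hence
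$$\|n^{-\alpha}(\log n)^p\,\partial^mA_ng\|_\infty=O\big(n^{1+m/2-(1-\gamma/2)\alpha}\big).\tag{13}$$
So terms with large $\alpha$ are uniformly small after the Gaussian convolution. Define
$$W_t=A_t\Big(\chi\sum_{\alpha\le M}t^{-\alpha}Z_\alpha(\log t)\Big).$$

**Lemma 13.** *There is a neighbourhood of $0$ such that, for every $N$ and all sufficiently large $M$, $\bar Q_n-W_n=O(n^{-N})$ uniformly on it.*

*Proof.* Fix $1/2<\lambda'<\lambda$. Choose $\tilde F$ with bounded derivatives such that $\tilde F'\ge\lambda'$ on $\mathbb R$ and $\tilde F=F$ near 0. Let $\chi_1$ be a smooth cutoff equal to 1 near 0, supported in the interior of the set where $\chi=1$ and $\tilde F=F$. Put $M'=(1-\gamma/2)M-1$.

*Step 1: $W_n$ nearly solves (5).* We show that, for all large $K$,
$$\chi_1\Big(W_{n+1}-\sum_{j<K}n^{-j}L_jW_n\Big)=O(n^{-M'})\tag{14}$$
uniformly. For this we may cut off the coefficients of the $L_j$ outside a neighbourhood of the support of $\chi$.

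Each formal step leading to (9) has an asymptotic counterpart. First, $\|\partial_t^mW_t\|_\infty=O(t^{1-m})$, so Taylor's formula for $W_{n+1}$ holds to every order. Second, the first rule in (8) is exact in the form $\mathfrak dA_t=A_t(\mathfrak d-\tau^2\Delta/t)$.

For the second rule in (8), put $s=\tau^2/t$ and differentiate
$$e^{u\Delta}\sum_{k<K}\frac{(-u)^k}{k!}(\operatorname{ad}^kb)\,e^{(s-u)\Delta}$$
with respect to $u$. This gives
$$A_t\sum_{k<K}\frac{(-s)^k}{k!}(\operatorname{ad}^kb)\,g-bA_tg=\int_0^s\frac{(-u)^{K-1}}{(K-1)!}\,e^{u\Delta}(\operatorname{ad}^Kb)\,e^{(s-u)\Delta}g\,du.$$
One of the two heat operators on the right runs for a time at least $s/2$, and $\operatorname{ad}^Kb$ has order at most $K$. If $g$ lies in the Sobolev space of order $-d$, the right side is therefore $O(s^{(K-d-1)/2})$ in the Sobolev norm of order 1, and hence uniformly.

It follows that, up to $O(n^{-M})$, the quantity $n(W_{n+1}-\sum_{j<K}n^{-j}L_jW_n)$ is $A_n$ applied to a finite sum of terms. Where $\chi=1$, the terms of exponent at most $M$ cancel, because $\mathbf B\mathbf Z=0$. What remains of them is supported away from the support of $\chi_1$, and it is exponentially small there after convolution. Every other term has exponent $\alpha>M$ and index at most $\gamma\alpha$, by Lemma 12 and the bound $j+1\le\gamma j$ for $j\ge2$, with (11) for $j=1$. Now (13) gives (14).

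*Step 2: the difference.* Put $d_n=\chi_1(\bar Q_n-W_n)$. Since $\mathbf Q=\mathbf A\mathbf Z$, expanding the Gaussian convolution gives two facts:

- $d_n=O(n^{-M})$ in the norm dual to $C^s$, for some $s=s(M)$;
- $\bar Q_n-W_n=O(n^{-M})$ in every $C^m$ norm on the support of $\chi_1'$.

Also, by Lemma 10(a) and (13),
$$\|\partial^md_n\|_\infty=O(n^{1+m(1/2+\varepsilon)})\quad\text{for all }m\text{ and all }\varepsilon>0.\tag{15}$$

Let $\tilde\Psi_{k,n}$ be the random flow defined with $\tilde F$ in place of $F$. Combine (5) and (14), and use the second fact for the commutators $[\chi_1,L_j]$. Taylor's formula in $L^1$, justified by (15), then gives
$$\|d_{n+1}-E\,d_n\circ\tilde\Psi_{n,n+1}^{-1}\|_1=O(n^{-M'}).$$
As $0<\tilde\Psi'\le1$, composition with $\tilde\Psi^{-1}$ does not increase the $L^1$ norm. Hence, for $k\le n$ and $M'>1$,
$$\hat d_n(\omega)=\int d_k(x)\,E\big[e^{i\omega\tilde\Psi_{k,n}(x)}\tilde\Psi_{k,n}'(x)\big]dx+O(k^{1-M'}).\tag{16}$$

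Every derivative of $\tilde\Psi_{k,n}$ of fixed order $m\ge1$ is $O((k/n)^{\lambda'})$, with a nonrandom constant. For $m=1$ this follows from $\tilde F'\ge\lambda'$. For $m\ge2$ it follows by induction from
$$|\partial^m\tilde\Psi_{k,l+1}|\le\Big(1-\frac{\lambda'}l\Big)|\partial^m\tilde\Psi_{k,l}|+\frac{C_m}l\Big(\frac kl\Big)^{2\lambda'}.$$

Choose $\varepsilon>0$ with $1/2+2\varepsilon<\lambda'$. Put $c=1-(1/2+2\varepsilon)/\lambda'>0$ and $k=\lceil n^c\rceil$. For $|\omega|\le n^{1/2+2\varepsilon}$ we have $|\omega|(k/n)^{\lambda'}=O(1)$. The expectation in (16) is then bounded in $C^s$, and the first fact gives $\hat d_n(\omega)=O(n^{-c(M'-1)})$.

By (15), the integral of $|\hat d_n|$ over the remaining frequencies is negligible. Fourier inversion gives $\|d_n\|_\infty=O(n^{1/2+2\varepsilon-c(M'-1)})$. Since $c$ does not depend on $M$, the lemma follows. □

**Proof of Theorem 4.** By (7), uniformly for $|x|\le n^{1/4}$ and up to a negligible error,
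$$G_n(x)=\frac{Q_n(\tau x/\sqrt n)-P(X_\infty<\vartheta)}{P(X_\infty=\vartheta)}.$$
By Lemma 10(a,c), replacing $Q_n$ by $\bar Q_n$ costs $O(n^{1/2+\varepsilon-b})$ for every $\varepsilon>0$ and every admissible $b$. Against a smooth test function it costs a negligible amount. By Lemma 13 we may then replace $\bar Q_n$ by $W_n$.

Insert into $W_n$ the series given by Lemma 12. A remainder vanishing to order $N'$ at 0 contributes $O(n^{-N'/4})$, up to logarithms. Removing $\chi$ from the other terms has an exponentially small effect. By homogeneity,
$$(A_n\partial_r^pe_r^\pm)(\tau x/\sqrt n)=\partial_r^p\big[(\sqrt n/\tau)^rH_r(\pm x)\big].$$

The term $Z_0$ gives $\Phi(x)$. Consider a summand of (12) with $\alpha=r\lambda+k$, where $r=m$ in the first sum. Its component of index $r+i$, where $i\le3k/2$, carries the power
$$n^{-\alpha+(r+i)/2}=n^{-r\delta-j/2},\qquad j=2k-i.$$
Here $j\ge k/2$, $-j\le i\le3j$, and $i\equiv j\pmod2$. In the first sum of (12) the index $m+i$ is a positive integer, so $H_{m+i}$ is $\phi$ times a polynomial of degree and parity $m+i-1$. This proves (a) and (b).

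Only finitely many components have exponent at most $N$, and all of them are present once $M$ is large. The finitely many other components retained above have exponents larger than $N$ and grow at most polynomially in $x$. This proves (c).

For (d), let $\nu=r\lambda=\min\Lambda$. Away from 0 we have $Z_\nu=Q_\nu$. On the side of a neighbour $\zeta$ with $\nu_\zeta=\nu$, this function is $c_\zeta\kappa_\zeta$. On any other side it is zero.

Between 0 and $\zeta$, both $\kappa_\zeta$ and $|\kappa_\vartheta|^{-r}$ solve $Fg'=-\nu g$. Hence $\kappa_\zeta=\mp C_\zeta|\kappa_\vartheta|^{-r}$ with $C_\zeta>0$, where the upper sign applies to the right neighbour. As $r$ is not an integer, the restriction to $x\ne0$ determines the component of index $r$ of $Z_\nu$. This yields (3) with
$$b_\pm=\frac{c_\zeta C_\zeta\,\tau^{-r}}{P(X_\infty=\vartheta)}$$
on such a side, and $b_\pm=0$ otherwise. Theorem 3 says when $c_\zeta>0$. □

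**Proof of Corollaries 6 and 7.** Apply (2) with $N=\beta$. Since $r<1$, we have $\beta<\delta$. The only possible terms besides $\Phi$ and $n^{-\beta}h$ are therefore those with $m=0$ and $1\le j\le2\beta$.

If $\beta<1/2$ there are none. As $h(x)\to0$ for $|x|\to\infty$, the monotonicity of $G_n$ extends the estimate from $|x|\le n^\varepsilon$ to all of $\mathbb R$. Inverting it gives the quantile. This proves Corollary 6(a). Corollary 6(b) follows from the uniqueness of asymptotic expansions, because $h$ has a power tail and is not a polynomial times $\phi$.

If $\beta<1$, the only possible additional term contains $p_{0,1}$. This polynomial is even in $x$, so it cancels in $G_n(x_\alpha)-G_n(-x_\alpha)$. Finally, (3) gives
$$h(x_\alpha)-h(-x_\alpha)=-(b_++b_-)\int_0^\infty t^{-r}\big(\phi(x_\alpha-t)-\phi(x_\alpha+t)\big)\,dt,$$
and the integrand is positive. This proves Corollary 7. □
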